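# The optimal degree of rates of asymptotic regularity for compositions of strongly nonexpansive mappings of power type, in each dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a composition of $N\ge2$ selfmappings of a real Hilbert space $H$ which are strongly nonexpansive with a modulus of power type $p\ge2$, and each of which has a fixed point within a given distance of the starting point. We show that the optimal degree in $1/\varepsilon$ of a uniform rate of asymptotic regularity is $p$ if $\dim H=2$, $2p$ if $\dim H=3$, and $p^2$ if $\dim H\ge4$. For fixed $N$ and a fixed modulus, the upper and lower bounds agree up to constants, apart from a logarithmic factor when $\dim H=3$ and $p>2$. For firmly nonexpansive mappings with fixed points, Kohlenbach's degree $8$ can thus be lowered to $4$. Two mappings of $\mathbb R^3$ show that $4$ is optimal, while in the plane the optimal degree is $2$.

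**Keywords:** Asymptotic regularity, inconsistent feasibility, strongly nonexpansive mappings, lower bounds, rigidity.

**Mathematics Subject Classification:** 47H09, 47J26, 41A25

## 1 Introduction

Let $T=T_N\circ\dots\circ T_1$ be a composition of selfmappings of a real Hilbert space $H$. Bauschke [1] proved that
$$\|T^{n+1}x-T^nx\|\to0$$
if the $T_\nu$ are metric projections onto nonempty closed convex sets, even when $T$ has no fixed point. This was extended to firmly nonexpansive [2] and to averaged [3] mappings with approximate fixed points.

The first rates for general $N$ are due to Kohlenbach [9]. Suppose that the $T_\nu$ are firmly nonexpansive and have fixed points $c_\nu$ with $\|x-c_\nu\|\le K$. Then [9, Theorem 2.16] bounds the number of steps needed to reach displacement $\varepsilon$ in terms of $\varepsilon,K,N$ alone, by a polynomial of degree eight in $1/\varepsilon$. The proof uses the strong nonexpansivity of Bruck and Reich [5], measured by the SNE-moduli of [8]. Sipoş obtained rates for averaged mappings [10] and for supercoercively super strongly nonexpansive mappings [11]. None of these rates involves the dimension of $H$, and we know of no published lower bounds that match them.

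We determine the optimal degree for mappings which satisfy
$$\|Sx-Sy\|^p+\kappa\,\|(x-y)-(Sx-Sy)\|^p\le\|x-y\|^p,$$
where $p\ge2$ and $0<\kappa\le1$. Up to the value of $\kappa$, this says that $\omega(r,\varepsilon)=\kappa\varepsilon^p/r^{p-1}$ is an SNE-modulus of $S$. The case $p=2$ gives the averaged mappings, and $p=2$, $\kappa=1$ gives the firmly nonexpansive ones. Inequalities of this form are used in uniformly convex spaces in [4].

Fix $p,\kappa$ and $N\ge2$, and let $\Phi_n(H)$ be the worst possible value of $\|T^{n+1}x-T^nx\|/K$. Up to constants depending only on $p,\kappa,N$, we prove the following for $n\ge2$.

| $\dim H$ | lower bound for $\Phi_n(H)$ | upper bound | degree in $1/\varepsilon$ |
|---|---|---|---|
| $2$ | $n^{-1/p}$ | $n^{-1/p}$ | $p$ |
| $3$ | $n^{-1/(2p)}$ | $n^{-1/(2p)}\log n$ | $2p$ |
| $4,5,\dots,\infty$ | $n^{-1/p^2}$ | $n^{-1/p^2}$ | $p^2$ |

For $p=2$ the logarithm can be omitted. The degree $p$ is what [8] yields when $T$ itself has a fixed point within distance $K$ of $x$. So the lack of such a point costs nothing in the plane, doubles the degree in $\mathbb R^3$, and squares it from $\mathbb R^4$ on.

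The lower bounds come from explicit piecewise affine mappings, and the dimension-free upper bound has a short proof. The main work lies in the upper bounds for dimensions two and three. An orbit which keeps its speed for a long time has to curl, and so it spans triangles. In these dimensions a triangle determines a rotation. We attach to each $T_\nu$ such a rotation along the orbit and show that it hardly varies. At late times it is close to the identity, by strong nonexpansivity. Hence it is close to the identity at early times too, and this limits the speed at which the orbit can have left the points $c_\nu$.

The principle that small strain controls the variation of a rotation goes back to John [7]. Damped rotations are a standard source of slow convergence for a single mapping, see e.g. [6].

**Notations:** $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le CY$ with $C$ depending only on $p,\kappa,N$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. Intervals of indices consist of integers, and $\mathbb E$ denotes the mean over uniformly distributed indices.

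## 2 Main results

For $S:H\to H$ put
$$\delta_S(x,y):=\|(x-y)-(Sx-Sy)\|,\qquad \Lambda_S(x,y):=\|x-y\|^2-\|Sx-Sy\|^2 .$$

**Definition 2.1.** Let $p\ge2$ and $\kappa>0$. The mapping $S$ has *type* $(p,\kappa)$ if $\|Sx-Sy\|^p+\kappa\,\delta_S(x,y)^p\le\|x-y\|^p$ for all $x,y$.

For fixed $p\ge2$, $\kappa\in(0,1]$ and $N\ge2$, let $\Phi_n(H)$ be the supremum of $\|T^{n+1}x-T^nx\|/K$ over all $x\in H$, $K>0$ and $T=T_N\circ\dots\circ T_1$, where each $T_\nu$ has type $(p,\kappa)$ and has a fixed point $c_\nu$ with $\|x-c_\nu\|\le K$.

The sequence $\Phi_n(H)$ is nonincreasing. By the convexity of $r\mapsto r^{p/2}$, a mapping of type $(p,\kappa)$ satisfies
$$\kappa\,\delta_S(x,y)^p\le\tfrac p2\|x-y\|^{p-2}\Lambda_S(x,y).\tag{1}$$

We begin with the examples. Call a mapping *elementary* if it has type $(p,3^p)$. For small $t>0$ let
$$\zeta(t):=(1-(6t)^p)e^{it}\in\mathbb C .$$
Then $t/2\le|1-\zeta(t)|\le2t$, and $|\zeta(t)|^n\ge1/2$ whenever $n(6t)^p\le1/2$.

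**Lemma 2.2.**

1. *If $S$ has type $(p,\kappa)$ on $H$, then so has $S\oplus\mathrm{Id}$ on $H\oplus H'$.*
2. *A composition of at most three elementary mappings has type $(p,1)$.*
3. *For small $t$, affine mappings of $\mathbb C$ with linear part $\zeta(t)$ or $\overline{\zeta(t)}$ are elementary.*
4. *If $\|u\|^2\le2$ and $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and $\frac1{10}$-Lipschitz, then $G_{u,\varphi}x:=x-\varphi(\langle x,u\rangle)u$ is elementary.*

**Proof:** 1. The increments of $r\mapsto r^{p/2}$ over intervals of a fixed length are nondecreasing.

2. The value of $\delta$ for the composition is at most three times the largest of the corresponding values for its factors.

3. We have $|\zeta(t)|^p+(3|1-\zeta(t)|)^p\le|\zeta(t)|+(6t)^p=1$.

4. Write $G=G_{u,\varphi}$ and $\alpha:=\varphi(\langle x,u\rangle)-\varphi(\langle y,u\rangle)$. Then $\alpha\langle x-y,u\rangle\ge10\alpha^2$, so $\Lambda_G(x,y)\ge18\alpha^2\ge(3\delta_G(x,y))^2$. This is the claim for $p=2$, which implies the claim for $p\ge2$. □

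**Theorem 2.3.** *For $n\ge1$ one has $\Phi_n(H)\gtrsim n^{-1/p}$ if $\dim H\ge2$, $\Phi_n(H)\gtrsim n^{-1/(2p)}$ if $\dim H\ge3$, and $\Phi_n(H)\gtrsim n^{-1/p^2}$ if $\dim H\ge4$.*

**Proof:** We may assume that $n$ is large and, by Lemma 2.2.1, that $\dim H\in\{2,3,4\}$. We construct $T_1,T_2$ of type $(p,1)$, take the other mappings to be the identity, and put $x_j:=T^j0$.

*The case $H=\mathbb C$.* Let $\zeta:=\zeta(t)$ and $b:=|\zeta||1-\zeta|\asymp t$. Choose $c$ with $|c|=1$ and $\bar\zeta(1-\zeta)c=b$. Put
$$T_1w:=c+\zeta(w-c),\qquad T_2w:=\bar\zeta w .$$
These mappings fix $c$ and $0$, and $Tw=|\zeta|^2w+b$. If $(6t)^p=1/(4n)$, then $|x_{n+1}-x_n|=b|\zeta|^{2n}\gtrsim n^{-1/p}$.

*The case $H=\mathbb C\times\mathbb R$.* Let $\xi:=\zeta(t^2)$, $u:=(t,-1)$ and $\varphi(r):=\max\{r-5,0\}/10$. Put
$$T_1(z,s):=(z,0),\qquad T_2(z,s):=G_{u,\varphi}\big((\xi z,s)+u\big).$$
The projection $T_1$ fixes $0$, and $T_2$ fixes $(0,\|u\|^2-15)$. So we can take $K=14$.

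Let $z_j:=t(1-\xi^j)/(1-\xi)$. Then $|z_j|\le4/t$, hence $\langle(z_j,-1),u\rangle\le5$, and $G_{u,\varphi}$ fixes $(z_j,-1)$. By induction $x_j=(z_j,-1)$ for $j\ge1$. If $(6t^2)^p=1/(2n)$, then $\|x_{n+1}-x_n\|=t|\xi|^n\gtrsim n^{-1/(2p)}$.

*The case $H=\mathbb C^2$.* Take $\zeta,b,c$ as in the first case. Let
$$\theta:=1-|\zeta|^2\asymp t^p,\quad \xi:=\zeta(\theta),\quad \eta:=b/20,\quad u:=(1,1),$$
and $\varphi(r):=\min\{\max\{r,0\}/10,\eta\}$. Put
$$T_1(w,z):=(c+\zeta(w-c),z),\qquad T_2(w,z):=G_{u,\varphi}(\bar\zeta w,\xi z).$$
These mappings fix $(c,0)$ and $0$, and $T_2$ is a composition of three elementary mappings. With $g_j:=(1-|\zeta|^{2j})/\theta$, we claim that
$$x_j=(w_j,z_j):=\Big(19\eta g_j,\ -\eta\,\frac{1-\xi^j}{1-\xi}\Big).$$
Indeed, $g_j\ge\frac12\min\{j,1/\theta\}$, so $|z_j|\le\eta\min\{j,4/\theta\}\le8\eta g_j$. Since $|\zeta|^2\ge1/2$,
$$\big\langle(|\zeta|^2w_j+b,\ \xi z_j),u\big\rangle\ge b .$$
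Thus $G_{u,\varphi}$ subtracts $\eta u$ from this point, and the claim follows by induction. If $(6\theta)^p=1/(2n)$, then $\|x_{n+1}-x_n\|\ge\eta|\xi|^n\gtrsim n^{-1/p^2}$. □

We turn to the upper bounds. After a translation and a dilation, $x=0$ and $K=1$. Write
$$x_j:=T^j0,\qquad x_j^\nu:=T_\nu\cdots T_1x_j\quad(x_j^0:=x_j),$$
$$s_j:=\|x_{j+1}-x_j\|,\qquad V_j:=\sum_{\nu=1}^N\|x_j^\nu-x_j^{\nu-1}\| .$$
We have $\|x_j^\nu\|\le\|x_j\|+2\nu$. The sequence $(s_j)$ is nonincreasing, and $s_0\le2N$.

**Lemma 2.4.** *For all $j$,*
$$\|x_{j+1}\|^2-\|x_j\|^2+\sum_{\nu=1}^N\Lambda_{T_\nu}(x_j^{\nu-1},c_\nu)\le2V_j .\tag{2}$$
*Moreover, $\max_{j\le m}\|x_j\|\lesssim m^{1-1/p}$ for $m\ge1$.*

**Proof:** The left side of (2) equals $2\sum_\nu\langle x_j^\nu-x_j^{\nu-1},c_\nu\rangle$, which proves (2).

Let $r:=\|x_j\|+2N$ and $v:=\|x_j^\nu-x_j^{\nu-1}\|=\delta_{T_\nu}(x_j^{\nu-1},c_\nu)$. By (1),
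$$2v-\Lambda_{T_\nu}(x_j^{\nu-1},c_\nu)\le2v-\tfrac{2\kappa}p v^pr^{2-p}\le Cr^{(p-2)/(p-1)} .$$
Summing (2), we see that $M:=\max_{j\le m}\|x_j\|$ satisfies $M^2\lesssim m(M+2N)^{(p-2)/(p-1)}$. The second claim follows. □

Call $n$ *regular* if it is a power of $4$ and $s_n\le4s_{4n}$. Let $f(n)$ be $n^{-\alpha}$ or $n^{-\alpha}\log(n+2)$, with $0<\alpha\le1/2$, so that $f(n)\le2f(4n)$. To prove $s_n\lesssim f(n)$ for all $n\ge1$, it suffices to prove $s_{4n}\lesssim f(n)$ for large regular $n$. This follows by induction over the powers of $4$ and by monotonicity.

The next lemma is a form of the argument of Bruck and Reich analyzed in [9, Theorem 2.5].

**Lemma 2.5.** *Let $n$ be large and regular, and let $\varepsilon:=s_{4n}$. There is a power of two $k\asymp n^{1/p}$, with $2\le k\le n^{1/p}$, such that $\|x_{j+k}-x_j\|\ge\varepsilon k/2$ for all $j\le2n$.*

**Proof:** Let $u_j:=x_{j+1}-x_j$. Adding the type inequalities of the $T_\nu$ gives
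$$\|u_{j+1}-u_j\|^p\lesssim s_j^p-s_{j+1}^p .$$
Divide $[2n,4n)$ into intervals of length $k$. On one of them, say $[l,l+k)$, the left sides sum to $O(\varepsilon^pk/n)$. Hölder's inequality gives $\|u_j-u_l\|\lesssim\varepsilon kn^{-1/p}$ on this interval. This is at most $\varepsilon/2$ if $kn^{-1/p}$ is below a suitable constant. As $\|u_l\|\ge\varepsilon$, we get $\|x_{l+k}-x_l\|\ge\varepsilon k/2$. Finally, $\|x_{j+k}-x_j\|$ is nonincreasing in $j$. □

**Proposition 2.6.** *In every real Hilbert space, $\Phi_n(H)\lesssim n^{-1/p^2}$ for $n\ge1$.*

**Proof:** For large regular $n$, Lemmas 2.4 and 2.5 give $\varepsilon k\lesssim k^{1-1/p}$. Hence $s_{4n}\lesssim k^{-1/p}\asymp n^{-1/p^2}$. □

From now on $H=\mathbb R^d$ with $d\in\{2,3\}$. We need two geometric lemmas. The matrix estimate in the first is a known bound for the Procrustes problem (cf. [12]), whose proof we include.

**Lemma 2.7.** *Let $S$ have type $(p,\kappa)$. Let $y_0,\dots,y_q\in\mathbb R^d$, $1\le q\le30$, carry weights $\lambda_t\in[0,1]$ with $\lambda_0=1$. Put*
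$$\Gamma:=\max_{s,t}\lambda_s\lambda_t\Lambda_S(y_s,y_t),\qquad w:=\min_{\|u\|=1}\max_t\lambda_t|\langle y_t-y_0,u\rangle| .$$
*Then there is $Q\in SO(d)$ such that, for all $t$,*
$$\lambda_t\|Sy_t-Sy_0-Q(y_t-y_0)\|\lesssim\min\{\sqrt\Gamma,\ \Gamma/w\},$$
*where $\Gamma/0:=\infty$.*

We call $w$ the *width* of the weighted points.

**Proof:** Let $X$ and $X'$ be the $d\times q$ matrices with columns $\lambda_t(y_t-y_0)$ and $\lambda_t(Sy_t-Sy_0)$. Then $XX^*\ge w^2\mathrm{Id}$, and polarization gives $\|X^*X-X'^*X'\|\lesssim\Gamma$.

Take a polar decomposition $X'X^*=PQ$ with $P\ge0$ and $Q\in O(d)$. Put $E:=X'-QX$ and $F:=X'+QX$. Then $FE^*$ is symmetric and
$$FF^*=EE^*+4P,\qquad FF^*\ge w^2\mathrm{Id},\qquad E^*F+F^*E=2(X'^*X'-X^*X).$$
Therefore
$$2\operatorname{tr}(EE^*FF^*)=\operatorname{tr}\big((E^*F+F^*E)^2\big)-2\operatorname{tr}\big((FE^*)^2\big)\lesssim\Gamma^2 .$$
It follows that $\|E\|^4\lesssim\Gamma^2$ and $w^2\|E\|^2\lesssim\Gamma^2$. This proves the lemma if $\det Q=1$.

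Suppose that $\det Q=-1$, so that $Qe=-e$ for some unit vector $e$. We show that $w\lesssim\sqrt\Gamma$. There is $\xi\in\mathbb R^q$ with $X\xi=(w/q)e$ and $\|\xi\|\le1/q$. Let $\xi^\pm$ be its positive and negative parts. The points $y^\pm:=y_0+X\xi^\pm$ are convex combinations $\sum\theta_ty_t$ with $\theta_t\le\lambda_t$. For any convex combination $y=\sum\theta_ty_t$, expanding $\sum\theta_t\|Sy-Sy_t\|^2\le\sum\theta_t\|y-y_t\|^2$ gives Zarantonello's inequality [13],
$$\Big\|Sy-\sum\theta_tSy_t\Big\|^2\le\sum_{s<t}\theta_s\theta_t\Lambda_S(y_s,y_t).$$
Hence
$$y^+-y^-=(w/q)e,\qquad Sy^+-Sy^-=X'\xi+O(\sqrt\Gamma)=-(w/q)e+O(\sqrt\Gamma).$$
So either $w\lesssim\sqrt\Gamma$ or $\delta_S(y^+,y^-)\ge w/q$. In the second case the type inequality gives $w^p\lesssim w^{p-1}\sqrt\Gamma$, and again $w\lesssim\sqrt\Gamma$.

Let $u$ attain the minimum defining $w$. Compose $Q$ on the right with the reflection in $u^\perp$. The result lies in $SO(d)$, and its error is $O(\sqrt\Gamma+w)=O(\sqrt\Gamma)$. This is also $O(\Gamma/w)$. □

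**Lemma 2.8.** *Let $R>0$, $0<\mu\le1/4$ and $\rho\ge R/4$. Let $a_0,\dots,a_{11}\in\mathbb R^d$ satisfy $R\ge\|a_0\|\ge\dots\ge\|a_{11}\|$ and*
$$\|a_t+a_{t+1}\|\ge\rho\quad(t\le10),\qquad\|a_t+\dots+a_{t+3}\|\le2\rho-\mu R\quad(t\le8).$$

1. *No line through $0$ is within distance $\mu R/16$ of all the $a_t$.*
2. *Let $d=3$ and $\gamma:=c_0\mu^2R$, where $c_0>0$ is a sufficiently small absolute constant. Suppose that $\|a_0\|-\|a_3\|\le\gamma$ and that a unit vector $e$ satisfies $|\langle a_t-a_0,e\rangle|\le\gamma$ for $t\le3$. Then every unit vector $u$ satisfies*
$$\max\Big\{R|\langle e,u\rangle|,\ \max_{t\le3}|\langle a_t,u\rangle|\Big\}\ge\gamma/4 .$$

**Proof:** 1. Suppose there is such a line. Let $\alpha_t$ be the coordinate of $a_t$ along it, and let $\eta:=\mu R/16$. Then $|\alpha_t+\alpha_{t+1}|\ge\rho-2\eta$ and $|\alpha_{t+1}|\le|\alpha_t|+\eta$. So for $t\le10$ the number $\alpha_t$ is nonzero and has the sign of $\alpha_t+\alpha_{t+1}$.

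Since $|\alpha_t+\dots+\alpha_{t+3}|<2(\rho-2\eta)$, the signs of $\alpha_t$ and $\alpha_{t+2}$ differ for $t\le8$. Hence $\alpha_s\alpha_{s+1}<0$ for $s=t$ or $s=t+1$, and for this $s$ we have $|\alpha_s|-|\alpha_{s+1}|\ge\rho-2\eta$. Therefore
$$\|a_t\|-\|a_{t+2}\|\ge\rho-3\eta>R/5 .$$
Summing over $t=0,2,4,6,8$ contradicts $\|a_0\|\le R$.

2. Suppose that $u$ violates the claim. The normalized projection $f$ of $u$ onto $e^\perp$ then satisfies $|\langle a_t,f\rangle|\le\gamma$ for $t\le3$. Complete $e,f$ to an orthonormal basis by $f'$, and put $\alpha:=\langle a_0,e\rangle$ and $\alpha':=\langle a_0,f'\rangle$. Since $\|a_t\|^2=\|a_0\|^2+O(\gamma R)$, we get
$$a_t=\alpha e\pm\alpha'f'+O(\sqrt{\gamma R})\qquad(t\le3).$$
If the four signs agree, then $a_0+\dots+a_3=2(a_0+a_1)+O(\sqrt{\gamma R})$. If two consecutive signs differ, then $2|\alpha|\ge\rho-O(\sqrt{\gamma R})$. In both cases
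$$\|a_0+\dots+a_3\|\ge2\rho-O(\sqrt{c_0}\,\mu R),$$
which is impossible for small $c_0$. □

We now divide the orbit into phases according to the scale at which it curls. Let $n,\varepsilon,k$ be as in Lemma 2.5, and put
$$\beta:=\frac1{d-1},\qquad\tau:=\begin{cases}1/k,&d=2,\\ k^{-1/2}\log n,&d=3.\end{cases}$$
Our aim is to prove $\varepsilon\lesssim\tau$. So we may assume that $\varepsilon k\ge A$, for a large constant $A=A(p,\kappa,N)$.

Write $n=2^Ik$. For $0\le i\le I$ let $m_i:=2^ik$, $R_i:=\varepsilon m_i$ and
$$\mu_i:=\frac1{20}\Big(\frac1{(i+1)^2}+\frac1{(I-i+1)^2}+\frac1{I+1}\Big),\qquad\sigma_i:=\frac12-\sum_{l<i}\mu_l .$$
Then $\sum\mu_i\le1/4$, so $\frac14\le\sigma_i\le\frac12$. For every fixed $C$,
$$\sum_i\mu_i^{-C}m_i^{-\beta}\lesssim k^{-\beta},\qquad m_i/n\lesssim\mu_i^2,\qquad1/\mu_i\lesssim\log n .\tag{3}$$

The quantity $D_m(j):=\max_{l\le m}\|x_{j+l}-x_j\|$ is nonincreasing in $j$. For $j\le2n$ let $\iota(j)$ be the largest $i\le I$ with $D_{m_i}(j)\ge\sigma_iR_i$. It exists by Lemma 2.5 and is nonincreasing in $j$. The nonempty intervals $J_i:=\{j\le2n:\iota(j)=i\}$ are the *phases*.

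For every phase, Lemma 2.4 gives $m_i\lesssim\varepsilon^{-p}\le n/A^p$. Also $R_i\ge2^iA$. We fix $A$ so large that every phase satisfies
$$i<I,\qquad m_i\le\mu_in/20,\qquad\mu_iR_i\ge4N .\tag{4}$$
By the maximality of $\iota$,
$$D_{2m_i}(j)\le2(\sigma_i-\mu_i)R_i\le R_i\qquad\text{for all }j\ge\min J_i .\tag{5}$$
A phase is *long* if $|J_i|\ge10m_i$, and *short* otherwise. During a short phase the orbit moves by at most $5R_i$.

Fix $\nu$ for the moment, and write $S:=T_\nu$, $\Lambda:=\Lambda_S$ and $z_j:=x_j^{\nu-1}$. Then
$$\|z_{j+1}-z_{l+1}\|\le\|x_{j+1}-x_{l+1}\|\le\|Sz_j-Sz_l\|\le\|z_j-z_l\|\le\|x_j-x_l\| .\tag{6}$$
This gives two ways of averaging $\Lambda$. First, by telescoping,
$$\sum_{j\ge a}\Lambda(z_{j+s},z_{j+t})\le\|z_{a+s}-z_{a+t}\|^2 .\tag{7}$$
Second, let $j\in[a,a+m)$ and $j'\in[a',a'+m')$ be independent, and suppose that always $\|z_j-z_{j'}\|\le D$. Then
$$\mathbb E\,\Lambda(z_j,z_{j'})\le2D\Big(\frac{\|z_{a+m}-z_a\|}m+\frac{\|z_{a'+m'}-z_{a'}\|}{m'}\Big).\tag{8}$$
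To see this, bound $\Lambda(z_j,z_{j'})$ by $2D(\|z_j-z_{j'}\|-\|z_{j+1}-z_{j'+1}\|)$. Add and subtract $\|z_{j+1}-z_{j'}\|$, and telescope in each index separately.

Let $J_i=[a,b]$ be a long phase. We drop the index $i$ from $m,R,\mu,\sigma$. Choose $l\le m$ with $\|x_{b+l}-x_b\|\ge\sigma R$, and put
$$h:=\lceil l/2\rceil\le m/2,\qquad\rho:=(\sigma-\mu/2)R\ge R/4 .$$
These numbers do not depend on $\nu$. By (4) and (6), $\|z_{j+2h}-z_j\|\ge\sigma R-2N\ge\rho$ for $j<b$. Together with (5), this shows that for $j\in[a,b-5m)$ the vectors
$$a_t:=z_{j+(t+1)h}-z_{j+th}\qquad(0\le t\le11)$$
satisfy the hypotheses of Lemma 2.8.

For these $j$ let $Z_j:=\{z_{j+th}:0\le t\le12\}$. This set has diameter at most $3R$. Let $Q_j\in SO(d)$ minimize
$$\operatorname{err}_j(Q):=\max_{y\in Z_j}\|Sy-Sz_j-Q(y-z_j)\| .$$
Then every $Q\in SO(d)$ satisfies
$$\|Q-Q_j\|\lesssim\begin{cases}\operatorname{err}_j(Q)/R,&d=2,\\ \operatorname{err}_j(Q)/(\mu R),&d=3.\end{cases}\tag{9}$$
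Indeed, $\|(Q-Q_j)a_t\|\le4\operatorname{err}_j(Q)$. For $d=2$ we have $\|(Q-Q_j)y\|=\|Q-Q_j\|\|y\|$, and we take $y=a_0+a_1$. For $d=3$ the same identity holds with $\|y\|$ replaced by the distance from $y$ to the axis of $Q^{-1}Q_j$, and Lemma 2.8.1 applies.

For $d=2$, Lemma 2.8.1 also shows that $Z_j$, with unit weights, has width $\gtrsim\mu R$.

For $L\in\{m,2m,4m,\dots\}$, an *$L$-block* is an interval $[a+tL,a+(t+1)L)$, with $t$ an integer, which is contained in $[a,b-5m)$. The $m$-blocks are called *basic*. Every long phase has one. We write $\bar Q(B)$ for the mean of the matrices $Q_j$ over a block $B$.

**Lemma 2.9.** *There is a constant $C=C(p,\kappa,N)$ such that any two basic blocks $B,B'$ of the same long phase satisfy $\|\bar Q(B)-\bar Q(B')\|\le C\mu^{-C}m^{-\beta}$.*

**Proof:** In this proof $X\preceq Y$ means $X\le C\mu^{-C}Y$. Let $\gamma$ be as in Lemma 2.8, and put $M:=3R/\gamma\preceq1$. The quantity $\ell_L(j):=\|z_{j+L}-z_j\|$ is nonincreasing in $j$.

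Declare all $m$-blocks *active*. A $2L$-block starting at $j$ is active if both its halves are active and $\ell_L(j)\le MR$. By induction, the active $L$-blocks form a final segment of the $L$-blocks, and $\ell_L\le2MR$ on them.

Fix $L$. Let $j$ range over those active $L$-blocks which are followed by another $L$-block. Let $\Gamma_j$ be the largest value of $\Lambda$ on pairs from $Z_j\cup Z_{j+L}$. By (7),
$$\sum_j\Gamma_j\preceq R^2 .\tag{10}$$
Apply Lemma 2.7 to $Z_j\cup Z_{j+L}$, with $y_0=z_j$ and unit weights, and then apply (9). We get
$$\|Q_{j+L}-Q_j\|\preceq R^{-1}\min\{\sqrt{\Gamma_j},\ \Gamma_j/w_j\},\tag{11}$$
where $w_j$ is the width.

If $d=2$, then $w_j\gtrsim\mu R$. Taking $L=m$ gives $\sum_j\|Q_{j+m}-Q_j\|\preceq1$. Division by $m$ proves the lemma in this case.

Let $d=3$. Put $Y_t:=z_{j+L+th}-z_{j+th}$. Each of the three quantities
$$\|a_t\|^2,\qquad\|Y_t\|^2,\qquad\|Y_t-a_t\|^2$$
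is nonincreasing in $t$. Let $\Delta_j$ be the sum of their decreases from $t=0$ to $t=3$. Telescoping gives $\sum_j\Delta_j\preceq mR^2$. So the number of $j$ with $\Delta_j>\gamma^2$ is $\preceq m$.

Call $j$ *good* if $\Delta_j\le\gamma^2$ and $\ell_L(j)>MR$. For good $j$ and $t\le3$, polarization and (5) give
$$|\langle a_t,Y_t\rangle-\langle a_0,Y_0\rangle|\le\gamma^2,\qquad\|Y_t-Y_0\|\le2R .$$
With $e:=Y_0/\|Y_0\|$ we obtain $|\langle a_t-a_0,e\rangle|\le3R^2/(MR)=\gamma$. Also $\|a_0\|-\|a_3\|\le\gamma$. Lemma 2.8.2 now shows that $w_j\gtrsim\gamma$.

Let $U$ be any set of these indices in which at most $4L$ elements satisfy $\ell_L(j)\le MR$. The number of elements of $U$ which are not good is $\preceq L$. For them use the first bound in (11) and the Cauchy–Schwarz inequality. For the good elements use the second bound. By (10),
$$\frac1L\sum_{j\in U}\|Q_{j+L}-Q_j\|\preceq L^{-1/2}.\tag{12}$$
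In particular, the means over adjacent active $L$-blocks differ by $\preceq L^{-1/2}$.

Consider the run of active $L$-blocks which precede the first active $2L$-block, or all active $L$-blocks if there is no such block. If $\ell_L(j)\le MR$ for some $j$ in this run, then every $2L$-block starting at or after $j$ is active. So the run ends before $j+4L$. Thus (12) applies to the run, and the means over its blocks differ by $\preceq L^{-1/2}$.

Every other active $L$-block is a half of an active $2L$-block or is adjacent to such a half. Let $o_L$ be the diameter of the set of means over active $L$-blocks, with $o_L=0$ if there are none. We have shown that
$$o_L\le o_{2L}+C\mu^{-C}L^{-1/2}.$$
Since $o_L=0$ for large $L$, summation gives $o_m\preceq m^{-1/2}$. □

**Lemma 2.10.** *Let $B$ be the last basic block of a long phase and $B'$ the first basic block of the next long phase, or let $B=B'$ be any basic block. Mark the parameters of the phase of $B'$ by primes. For independent $j\in B$ and $j'\in B'$,*
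$$\mathbb E\|Q_j-Q_{j'}\|\lesssim\begin{cases}1/(\mu'm'),&d=2,\\ (m')^{-1/2}\log n,&d=3.\end{cases}$$

**Proof:** We have $R'\le R$. Any phases between $B$ and $B'$ are short, and their values $R_i$ sum to at most $R$. So all the sets $Z_j$ and $Z_{j'}$ lie in a set of diameter $O(R)$.

Apply Lemma 2.7 with $y_0=z_{j'}$, weight $1$ on $Z_{j'}$ and weight $R'/R$ on $Z_j$. By (5), (7) and (8), the mean of $\Lambda$ is $O(\varepsilon R')$ for pairs within $Z_{j'}$ and $O(\varepsilon R)$ for all other pairs. Hence
$$\mathbb E\Gamma\lesssim\varepsilon R'=(R')^2/m' .$$
The resulting rotation $Q$ satisfies
$$\frac{\operatorname{err}_j(Q)}R+\frac{\operatorname{err}_{j'}(Q)}{R'}\lesssim\frac{\min\{\sqrt\Gamma,\Gamma/w\}}{R'} .$$
Now apply (9) at $j$ and at $j'$. For $d=2$ use $w\gtrsim\mu'R'$. For $d=3$ use the square root together with $1/\mu,\,1/\mu'\lesssim\log n$. □

**Lemma 2.11.** *There is a long phase, and $\mathbb E_{j\in B}\|Q_j-\mathrm{Id}\|\lesssim\tau$ for every basic block $B$ of every long phase.*

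**Proof:** Consider the phases with $|J_i\cap[n,2n]|\ge\mu_in$. They contain at least $3n/4$ elements of $[n,2n]$, and they are long by (4). For each of them let $U_i$ be the union of its basic blocks that lie in $[n,2n]$. By (4), the interval $U_i$ contains at least half of $J_i\cap[n,2n]$. So $|U_i|\ge\mu_in/2$, and $U:=\bigcup U_i$ has $|U|\gtrsim n$.

We first find one basic block with $\|\bar Q(B)-\mathrm{Id}\|\lesssim\tau$.

Let $d=3$, and let $j$ range over one $U_i$. By (7) and (1), $\mathbb E\operatorname{err}_j(\mathrm{Id})\lesssim R(\mu n)^{-1/p}$. Then (9) and (3) give
$$\mathbb E\|Q_j-\mathrm{Id}\|\lesssim(\log n)^2/k\lesssim\tau .$$

Let $d=2$ and $r:=\varepsilon k$. For $j\in U$, Lemma 2.5 and the regularity of $n$ give $r/2\le\|z_{j+k}-z_j\|\le4r$. For $j\in U_i$ apply Lemma 2.7 with $y_0=z_j$, weight $1$ on $z_{j+k}$ and weight $r/R$ on the other points of $Z_j$. The width is $\gtrsim\mu r$. Compare the resulting rotation with $Q_j$ by (9), and with $\mathrm{Id}$ on the vector $z_{j+k}-z_j$. This gives
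$$\|Q_j-\mathrm{Id}\|\lesssim\frac{\Gamma}{\mu r^2}+\frac{\delta_S(z_j,z_{j+k})}r .$$
By (7), the mean of $\Gamma$ over $U_i$ is $O(rR/(\mu n))$. So the first term has mean $O(m/(\mu^2nk))$ over $U_i$, which is $O(1/k)$ by (3). By (7) with $a=n$ and by (1), the second term has mean $O(n^{-1/p})=O(1/k)$ over $U$.

In both cases the required block exists. By Lemmas 2.9 and 2.10 and by (3), the errors incurred in passing through all long phases sum to $O(\tau)$. Hence $\|\bar Q(B)-\mathrm{Id}\|\lesssim\tau$ for every basic block. Finally, Lemma 2.10 with $B=B'$ gives $\mathbb E_{j\in B}\|Q_j-\bar Q(B)\|\lesssim\tau$. □

**Theorem 2.12.** *For $n\ge2$,*
$$\Phi_n(\mathbb R^2)\lesssim n^{-1/p},\qquad\Phi_n(\mathbb R^3)\lesssim n^{-1/(2p)}\log n .$$

**Proof:** By the reduction before Lemma 2.5, and since $k\asymp n^{1/p}$, it suffices to prove $\varepsilon\lesssim\tau$ in the setting above.

Let $m_*,R_*$ belong to the phase containing $0$. Let $m,R,\mu,h$ belong to the first long phase, and let $B$ be its first basic block. Take independent $l\in[0,m_*)$ and $j\in B$. Only short phases precede $B$, so all points used below have norm $O(R_*)$. Put
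$$W:=\mathbb E\Big(V_l+\sum_{t=0}^{12}V_{j+th}\Big),\qquad\chi:=\frac W{\varepsilon R_*}.$$
Some $l_0\le m_*$ has $\|x_{l_0}\|\ge R_*/4$. Summing (2) over $[0,l_0)$ gives $R_*^2/16\le2m_*W$. Thus $\chi\ge1/32$.

Fix $\nu$ again. The mean of $\|x_l\|^2-\|x_{l+1}\|^2$ is at most $0$. By (5), the mean of $\|x_{j+th}\|^2-\|x_{j+th+1}\|^2$ is $O(R_*R/m)=O(\varepsilon R_*)$. So (2) gives
$$\mathbb E\Lambda(z_l,c_\nu)\lesssim W,\qquad\mathbb E\Lambda(z_{j+th},c_\nu)\lesssim W .$$
By (8), $\mathbb E\Lambda(z_l,z_{j+th})\lesssim\varepsilon R_*$. By (7), the mean of $\Lambda$ on pairs within $Z_j$ is $O(\varepsilon R)$.

Apply Lemma 2.7 with $y_0=z_j$, weight $1$ on $Z_j$, and weight $R/R_*$ on $z_l$ and on $c_\nu$. The preceding estimates give
$$\mathbb E\Gamma\lesssim WR/R_*=\chi R^2/m .$$
Let $\eta:=\min\{\sqrt\Gamma,\Gamma/w\}/R$. Since $\chi\ge1/32$, we have $\mathbb E\eta\lesssim\chi\mu^{-1}m^{-\beta}$ in both dimensions.

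By (9), the resulting rotation satisfies $\|Q-Q_j\|\lesssim\eta/\mu$. Let $y$ be $z_l$ or one of the points $z_{j+th}$. As $Sc_\nu=c_\nu$,
$$Sy-y=(Q-\mathrm{Id})(y-c_\nu)+O(R_*\eta).$$
Lemma 2.11 and (3) now give
$$\mathbb E\|Sy-y\|\lesssim R_*\big(\tau+\chi\mu^{-2}m^{-\beta}\big)\lesssim R_*\chi\tau=W\tau/\varepsilon .$$
The sum of the left sides over the fourteen choices of $y$ and over $\nu$ is $W$. Thus $W\lesssim W\tau/\varepsilon$. Since $W>0$, we conclude that $\varepsilon\lesssim\tau$. □

**Corollary 2.13.** *Let $p\ge2$, $\kappa\in(0,1]$ and $N\ge2$. Let $T_1,\dots,T_N:H\to H$ have type $(p,\kappa)$, each with a fixed point within distance $K$ of $x$. There is $C=C(p,\kappa,N)$ such that, for $0<\varepsilon\le K/2$, one has $\|T^{n+1}x-T^nx\|\le\varepsilon$ whenever*
$$n\ge C\cdot\begin{cases}(K/\varepsilon)^p,&\dim H=2,\\ \big((K/\varepsilon)\log(K/\varepsilon)\big)^{2p},&\dim H=3,\\ (K/\varepsilon)^{p^2},&H\text{ arbitrary.}\end{cases}$$
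*The degrees $p$, $2p$ and $p^2$ cannot be lowered in dimension $2$, in dimension $3$ and in any dimension $\ge4$, respectively.*

*In particular, for firmly nonexpansive mappings and fixed $N$, the optimal uniform rate as $\varepsilon/K\to0$ has the exact order $(K/\varepsilon)^2$ in the plane and $(K/\varepsilon)^4$ in every dimension $\ge3$.*

**Proof:** Combine Theorem 2.3, Proposition 2.6 and Theorem 2.12. For the last claim note that $2p=p^2$ when $p=2$. □

**Remark 2.14.**

1. On the real line, with $\kappa=1$, the degree is $1$. The difference quotients of each $T_\nu$ lie in $[0,1]$. So the orbit is monotone and stays in $[x-K,x+K]$, which gives $\Phi_n(\mathbb R)\le1/(n+1)$. The mapping $y\mapsto y+(1-y)/(n+1)$, started at $0$, attains this order.

2. In the plane the degree $2$ is attained by metric projections. Let $T_1$ project onto the line $\{(s,1-ts):s\in\mathbb R\}$ and $T_2$ onto the first axis. Then $T(s,0)=((s+t)/(1+t^2),0)$. For $t=n^{-1/2}$, the $n$-th displacement of the orbit of $0$ has order $n^{-1/2}$. The examples in dimensions three and four do not consist of projections, and we make no optimality claim for projections there.

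3. The logarithm in Theorem 2.12 comes from Lemma 2.10. We do not know whether it is needed for $p>2$. We have not optimized the dependence of the constants on $N$.
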